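# Exact rate and sharp bandwidth conditions for the empirical $L_p$ distance of the kernel density estimator in length-biased data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $I_n(p)$ be the weighted $L_p$ distance on a bounded interval between Jones' estimator for length-biased data and the density $f$. Let $J_n(p)$ be the version in which the weight measure is estimated from the same sample. We expand $J_n(p)-I_n(p)$ for every real $p\ge1$ and all bandwidths with $nh\to\infty$ and $nh^5\to0$. We assume that $f$ is twice continuously differentiable with $f(0)=f'(0)=0$, and that the kernel $K$ has compact support and a derivative of bounded variation. If $nh^2\to\infty$ and $nh^4\to0$, the relative error has exact order $n^{-1/2}$ and a normal limit. For kernels with $0\le K\le K(0)$, the central limit theorem for $J_n(p)$ with its usual centering holds if and only if $nh^{3/2}\to\infty$ and $nh^{9/2}\to0$. For $p>2$ the first condition is necessary for every kernel in our class, including signed and higher-order kernels. If $K(0)\ne0$, then $J_n(p)/I_n(p)\to1$ in probability throughout our bandwidth range if and only if $\int x^{-p/2}f(x)dx<\infty$.

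**KEYWORDS** Central limit theorem; empirical error criterion; kernel density estimator; length-biased data; lower bound.

**MATHEMATICS SUBJECT CLASSIFICATION** 62G07; 62G20

## 1. Introduction

Suppose that a positive quantity has density $f$, distribution function $F$ and finite mean $\mu$. The observations $Y_1,\dots,Y_n$ are independent with the length-biased density $g(y)=yf(y)/\mu$ and distribution function $G$. The standard estimators of $\mu$, $F$ (Cox, 1969) and $f$ (Jones, 1991) are

$$\mu_n=\Big(\frac1n\sum_{i=1}^n\frac1{Y_i}\Big)^{-1},\qquad F_n(x)=\frac{\mu_n}{n}\sum_{Y_i\le x}\frac1{Y_i},\qquad f_n(x)=\frac1h\int K\Big(\frac{x-y}{h}\Big)dF_n(y),$$

where $K$ is a kernel and $h=h_n$ is a bandwidth. For $p\ge1$ and $0<T<\infty$, we compare the two distances

$$I_n(p)=\int_0^T|f_n-f|^p\Big(\frac x\mu\Big)^{p/2}dF(x),\qquad J_n(p)=\int_0^T|f_n-f|^p\Big(\frac x{\mu_n}\Big)^{p/2}dF_n(x).$$

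The second measures the error only at the observations. For example, $J_n(2)=n^{-1}\sum_{Y_i\le T}\{f_n(Y_i)-f(Y_i)\}^2$.

For directly observed data, this criterion goes back to Wegman (1972). Steele (1978) showed that it can behave differently from the integrated error. For kernel estimators and $p=2$, Hall (1982) proved first-order equivalence with the mean integrated squared error, and Marron (1986) extended this to more bandwidths and to higher dimensions. Asymptotic normality of integrated errors was established by Bickel and Rosenblatt (1973) and Hall (1984) for $p=2$, and by Csörgő and Horváth (1988) for general $p$. Beirlant and Mason (1995) and Giné et al. (2003) developed an approach through Poissonization. Mojirsheibani (2007) gave approximations to $L_p$ distances, with central limit theorems for them.

The closest work is that of Fakoor and Zamini (2017), who introduced $J_n(p)$ for length-biased data. For even integers $p$, their Lemma 6 bounds $(nh)^{p/2}|J_n(p)-I_n(p)|$ in probability by a sum that includes the term $h^{-1}(n^{-1}\log\log n)^{1/2}$. Their Theorem 2 deduces asymptotic normality of $J_n(p)$ under conditions that include

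$$nh^3/\log\log n\to\infty,\qquad nh^4\to0. \tag{1}$$

The first of these also appears in the bootstrap theorem of Zamini (2017). We know of no earlier limit law or lower bound for the difference $J_n(p)-I_n(p)$.

Our purpose is to find out how far these two results can be improved. Under the assumptions of Sec. 2, which include $nh\to\infty$ and $nh^5\to0$, we prove the following for all real $p\ge1$.

1. The normalized difference has four leading terms: deterministic terms of orders $(nh)^{-1}$ and $h^2$, a normal term of order $n^{-1/2}$, and a sum over the smallest observations. The normal term is nondegenerate for every kernel. In the range (1), the earlier bound thus improves by a factor of at least $h^{-1}(\log\log n)^{1/2}$, to the exact order $n^{-1/2}$.
2. In the central limit theorem, (1) can be replaced by $n^{-2/3}\ll h\ll n^{-2/9}$. Both ends are sharp when $0\le K\le K(0)$. The upper end is the familiar bias restriction of Bickel and Rosenblatt (1973). For $p>2$, no kernel in our class improves the lower end.
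3. If $K(0)\ne0$ and $\int x^{-p/2}dF=\infty$, there are bandwidths with $nh\to\infty$ for which $J_n(p)/I_n(p)\to\infty$ in probability. An endpoint also dominates the $L_p$ error of the Grenander estimator for large $p$ (Kulikov and Lopuhaä, 2005). Here the cause is the weights $1/Y_i$.

Fakoor and Zamini (2017) use the strong approximation of Horváth (1985). We use Poissonization instead, because the term of order $(nh)^{-1}$ involves cumulants that a Gaussian approximation discards.

Sec. 2 contains the assumptions and constants, and Sec. 3 contains the theorems. The lemmas on which they rest are proved in the Appendix.

## 2. Preliminaries

**Assumptions**

**K(1).** $K$ vanishes outside $[-1,1]$, $\int K(u)du=1$ and $\int uK(u)du=0$.

**K(2).** $K$ is absolutely continuous on $\mathbb R$, and $K'$ has a version of bounded variation.

**F(1).** For some $T'>T$, $f$ is twice continuously differentiable on $[0,T']$, and $f(0)=f'(0)=0$.

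**F(2).** $F(T)>0$ and $F(T')<1$.

**H(1).** $nh\to\infty$ and $nh^5\to0$.

The kernel may change sign. We call it *peaked* if $0\le K\le K(0)$, as holds for the triangular, Epanechnikov and biweight kernels.

Apart from the nondegeneracy condition $F(T)>0$, our assumptions on $f$ follow from those of Fakoor and Zamini (2017), who require a bounded third derivative and $f(x)=O(x^3)$. Assumption K(2) is stronger than the kernel conditions stated in their Theorem 2, although the proof of their Lemma 6 also integrates against $dK'$. We shall often use that F(1) gives $f(x)\le Cx^2$ on $[0,T']$.

Let $N$ be a standard normal variable, and put

$$\rho=\frac1{nh},\qquad r_n=\rho+h^2+n^{-1/2},\qquad r_n'=\rho+nh^5+h^{1/2},$$

$$k_0=K(0),\qquad R_j=\int K^j(u)du,\qquad \kappa=\int u^2K(u)du,\qquad \nu_p=R_2^{p/2}E|N|^p.$$

The terms of order $\rho$ are governed by the quadratic polynomial

$$q(z)=\frac{z^2}{2R_2}+\frac{(p-2)R_3z}{6R_2^2}+\frac{(p-2)R_4}{24R_2^2}+\frac{(p-2)(p-4)R_3^2}{72R_2^3}.$$

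The centering constants are

$$m(p)=\nu_p\int_0^Tf^{1+p/2}dx,\qquad \Lambda=p\nu_p\mu\int_0^T\frac{f^{p/2}}{x}dx,\qquad A=\Lambda\{q(k_0)-q(0)\},$$

$$B=\frac{p\nu_pk_0\kappa}{2R_2}\int_0^Tf^{p/2}f''dx,\qquad \Theta=\frac{p\nu_p\kappa^2}{8R_2\mu}\int_0^Txf^{p/2}(f'')^2dx.$$

To define the variances, let $W$ be a two-sided Wiener process and $Z(u)=\int K(u-v)dW(v)$. By K(2), $Z$ has locally Lipschitz paths. Hence $\xi_k^\circ=\int_k^{k+1}|Z|^pdW$ is defined pathwise through integration by parts. Put

$$\beta_1=\nu_p\Big(1+\frac{pk_0}{R_2}\Big),\qquad \beta_2=m(p)\Big(\frac p2-1-\frac{pk_0}{R_2}\Big),\qquad v^2=\sum_{|k|\le2}\operatorname{Cov}(\xi_0^\circ,\xi_k^\circ)-\beta_1^2.$$

The proof of Lemma 4 shows that $v^2\ge0$. With $\psi_1(y)=\mu y^{-1}f^{p/2}(y)1_{\{y\le T\}}$ and $\psi_2(y)=\mu/y$, define

$$s^2(p)=v^2\mu\int_0^T\frac{f^{p+1}}{x}dx+\operatorname{Var}\{\beta_1\psi_1(Y_1)+\beta_2\psi_2(Y_1)\},$$

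$$\sigma^2(p)=\int_0^Tf^{p+2}dx\int_{\mathbb R}\operatorname{Cov}(|Z(0)|^p,|Z(u)|^p)du.$$

The constants $m(p)$ and $\sigma^2(p)$ are those of Fakoor and Zamini (2017). Since $|z|^p$ has only even Hermite components, the last covariance is nonnegative. It is positive near $u=0$, so $\sigma^2(p)>0$.

The smallest observations enter through

$$S_n=\frac{\mu^{1+p/2}}{n(nh)^{p/2}}\sum_{Y_i\le\rho}Y_i^{-1-p/2}.$$

We have $P(S_n>0)\le nG(\rho)\le Cn\rho^4$ and $ES_n=(\mu\rho)^{p/2}\int_0^\rho x^{-p/2}dF$. The latter is $O(\rho^3)$ for $p<6$. It follows that

$$S_n=o_P(\rho)\qquad\text{if}\quad nh^{4/3}\to\infty\quad\text{or}\quad\int x^{-p/2}dF<\infty. \tag{2}$$

## 3. Main results

We first separate the estimation of $\mu$ from the local fluctuations. Let

$$\tilde F_n(x)=\frac\mu n\sum_{Y_i\le x}\frac1{Y_i},\qquad \ell_n(\psi)=n^{-1/2}\Big\{\sum_i\psi(Y_i)-n\int\psi\,dG\Big\}.$$

Put $\epsilon_n=\mu/\mu_n-1$ and $t_n=n^{1/2}\epsilon_n=\ell_n(\psi_2)$. Since $EY_1^{-2}<\infty$, we have $t_n=O_P(1)$. Extend $f$ by zero to the negative half-line, write $\delta(x)=(\mu\rho/x)^{1/2}$, and define

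$$X(x)=\frac1{h\delta(x)}\int K\Big(\frac{x-y}h\Big)d(\tilde F_n-F)(y),$$

$$b_t(x)=\frac1{\delta(x)}\Big\{\int K(u)f(x-hu)du-f(x)-tn^{-1/2}f(x)\Big\}.$$

Then $(f_n-f)/\delta=(X+b_{t_n})/(1+\epsilon_n)$.

Let $x_j=T-jh$, and let $a_n=x_{j_n}$ be the smallest of these numbers that is at least $\max(2h,\rho)$. Put

$$U(t)=\int_{(a_n,T]}|X+b_t|^pdF,\qquad V(t)=\int_{(a_n,T]}|X+b_t|^pd\tilde F_n,\qquad D(t)=V(t)-U(t).$$

Let $U_0(t)$ and $V_0(t)$ be the corresponding integrals over $(0,a_n]$. We have the identities

$$\begin{aligned}(nh)^{p/2}I_n(p)&=(1+\epsilon_n)^{-p}\{U(t_n)+U_0(t_n)\},\\ (nh)^{p/2}J_n(p)&=(1+\epsilon_n)^{-1-p/2}\{V(t_n)+V_0(t_n)\}.\end{aligned} \tag{3}$$

**Theorem 1.** *Let $1\le p<\infty$, and assume K(1)–K(2), F(1)–F(2) and H(1). Then $s^2(p)>0$, and*

$$(nh)^{p/2}\{J_n(p)-I_n(p)\}=\frac A{nh}+Bh^2+\frac{s(p)\zeta_n}{\sqrt n}+|k_0|^pS_n+o_P(r_n+S_n), \tag{4}$$

*where $\zeta_n\xrightarrow{\mathcal D}N(0,1)$.*

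*Proof.* Let $\Omega_n$ and $\Omega_n'$ be the variables of Lemma 4. Since $t_n=O_P(1)$, Lemmas 3 and 5 give

$$D(t_n)=A\rho+Bh^2+n^{-1/2}\Big\{\Omega_n+\beta_1\ell_n(\psi_1)-\frac{pk_0m(p)}{R_2}t_n\Big\}+o_P(r_n), \tag{5}$$

$$U(t_n)=m(p)+\Lambda q(0)\rho+\Theta nh^5+h^{1/2}\Omega_n'+o_P(r_n'). \tag{6}$$

The two prefactors in (3) tend to one, and

$$(1+\epsilon_n)^{-1-p/2}-(1+\epsilon_n)^{-p}=(p/2-1)t_nn^{-1/2}+O_P(n^{-1}).$$

Insert (5), (6) and Lemma 6 into (3). This yields (4) with

$$s(p)\zeta_n=\Omega_n+\ell_n(\beta_1\psi_1+\beta_2\psi_2),$$

which converges to $N(0,s^2(p))$ by Lemma 4.

Suppose that $s^2(p)=0$. Then $\beta_1\psi_1+\beta_2\psi_2$ is constant $G$-almost everywhere. On $(T,\infty)$, which has positive $G$-measure, this function equals $\beta_2\mu/y$. So both $\beta_2$ and the constant are zero. As $F(T)>0$, it follows that $\beta_1=0$. But $\beta_1=0$ means $pk_0/R_2=-1$, and then $\beta_2=pm(p)/2>0$. This is a contradiction. □

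**Corollary 1.** *Let the assumptions of Theorem 1 hold.*

*(a) If $nh^2\to\infty$ and $nh^4\to0$, then*

$$\sqrt n\,\Big\{\frac{J_n(p)}{I_n(p)}-1\Big\}\xrightarrow{\mathcal D}N\Big(0,\frac{s^2(p)}{m^2(p)}\Big).$$

*(b) If $K$ is peaked, and either $B\ne0$ or $nh^4=O(1)$, then*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}P\big\{(nh)^{p/2}|J_n(p)-I_n(p)|\le\varepsilon r_n\big\}=0.$$

*(c) Under either condition in (2), $(nh)^{p/2}|J_n(p)-I_n(p)|=O_P(r_n)$.*

*Proof.* Parts (a) and (c) follow from (2) and (4). In (a) we also use $(nh)^{p/2}I_n(p)\to m(p)$ in probability, which follows from (3), (6) and Lemma 6.

For (b), a peaked kernel satisfies $0\le R_3\le k_0R_2$, so $A\ge\Lambda k_0^2/(3R_2)>0$. Passing to subsequences, we may assume that $n^{1/2}\rho$ and $n^{1/2}h^2$ converge in $[0,\infty]$.

If the first limit is infinite, then $r_n\sim\rho$, and (4) exceeds $A\rho/2$ with probability tending to one. Otherwise (2) applies. If the second limit is infinite, then $r_n\sim h^2$, and (4) divided by $h^2$ tends to $B\ne0$. If both limits are finite, then $r_n\asymp n^{-1/2}$, and (4) multiplied by $n^{1/2}$ has a nondegenerate normal limit. □

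We next consider the statistic in Theorem 2 of Fakoor and Zamini (2017),

$$\mathcal T_n=\{h\sigma^2(p)\}^{-1/2}\{(nh)^{p/2}J_n(p)-m(p)\}.$$

**Theorem 2.** *Let $1\le p<\infty$, and assume K(1)–K(2), F(1)–F(2) and H(1).*

*(a) If $(nh^{3/2})^{-1}\to\lambda_1<\infty$ and $nh^{9/2}\to\lambda_2<\infty$, then*

$$\mathcal T_n\xrightarrow{\mathcal D}N\Big(\frac{\Lambda q(k_0)\lambda_1+\Theta\lambda_2}{\sigma(p)},\,1\Big).$$

*(b) Suppose that $p>2$, or that $K$ is peaked. Then $\mathcal T_n\xrightarrow{\mathcal D}N(0,1)$ implies $nh^{3/2}\to\infty$.*

*(c) Suppose that $\kappa\ne0$. Then $\mathcal T_n\xrightarrow{\mathcal D}N(0,1)$ implies $nh^{9/2}\to0$.*

*In particular, for a peaked kernel, $\mathcal T_n\xrightarrow{\mathcal D}N(0,1)$ if and only if $nh^{3/2}\to\infty$ and $nh^{9/2}\to0$.*

*Proof.* Add (5) and (6), and note that $h^2+n^{-1/2}=o(h^{1/2})$. By (3),

$$\begin{aligned}\sigma(p)\mathcal T_n={}&\Omega_n'+\frac{\Lambda q(k_0)+o_P(1)}{nh^{3/2}}+\{\Theta+o_P(1)\}nh^{9/2}\\&+h^{-1/2}(1+\epsilon_n)^{-1-p/2}V_0(t_n)+o_P(1),\end{aligned} \tag{7}$$

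where $\Omega_n'\xrightarrow{\mathcal D}N(0,\sigma^2(p))$. In case (a) we have $r_n=O(h^{1/2})$, so the term containing $V_0$ is $o_P(1)$ by (2) and Lemma 6. This proves (a).

For (b), completing the square gives

$$72R_2\,q(z)=\Big\{6z+(p-2)\frac{R_3}{R_2}\Big\}^2+(p-2)\frac{3R_2R_4-2R_3^2}{R_2^2}. \tag{8}$$

By the Cauchy–Schwarz inequality, $R_3^2\le R_2R_4$ and $R_2^2\le2R_4$. Hence, for $p>2$, every kernel and every real $z$,

$$q(z)\ge\frac{(p-2)R_4}{72R_2^2}\ge\frac{p-2}{144}. \tag{9}$$

If $1\le p\le2$ and $K$ is peaked, then $0\le R_3\le k_0R_2$ and $R_4\le k_0^2R_2$. In that case (8) gives $72R_2q(k_0)\ge25k_0^2-3k_0^2$. Thus $q(k_0)>0$ under either hypothesis.

Suppose that $nh^{3/2}$ is bounded along a subsequence. Along it $nh^{9/2}\to0$, and the term containing $V_0$ is nonnegative. By (7), there is a $c>0$ such that $\sigma(p)\mathcal T_n\ge\Omega_n'+c$ with probability tending to one. Then $\liminf P(\mathcal T_n>0)>1/2$ along the subsequence, which rules out a standard normal limit.

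For (c), we check that $\Theta>0$. At the left endpoint of a component of $\{x\in(0,T):f(x)>0\}$, both $f$ and $f'$ vanish. So $f''$ cannot vanish identically on that component, and $\Theta>0$. If $nh^{9/2}$ is bounded away from zero along a subsequence, then $nh^{3/2}\to\infty$ along it, and the preceding argument applies again. □

By (9), for $p>2$ the condition $nh^{3/2}\to\infty$ is needed even when $K(0)=0$, so that an observation gives no kernel weight to its own location. For $p\le2$ and kernels that are not peaked, $q(k_0)$ can vanish, and we make no claim of necessity.

The last theorem shows when $J_n(p)$ fails even as a first-order approximation.

**Theorem 3.** *Let $1\le p<\infty$, and assume K(1)–K(2), F(1)–F(2) and $k_0\ne0$.*

*(a) If $\int x^{-p/2}dF<\infty$, then $J_n(p)/I_n(p)\to1$ in probability for every bandwidth sequence satisfying H(1). If the integral is infinite, then $J_n(p)/I_n(p)\to\infty$ in probability for some such sequence.*

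*(b) Suppose that $f(x)\sim cx^a$ as $x\downarrow0$, where $c>0$, $a\ge2$ and $p>2a+2$. Put*

$$\alpha=\frac{2a+4}{p+2}\in(0,1),\qquad w_n=n^{1/\alpha-1}(nh)^{-p/2}.$$

*If H(1) holds and $nhw_n\to\infty$, then*

$$\frac{(nh)^{p/2}}{w_n}\{J_n(p)-I_n(p)\}\xrightarrow{\mathcal D}|k_0|^p\mu^{1+p/2}\Big\{\frac c{\mu(a+2)}\Big\}^{1/\alpha}\Sigma_\alpha,$$

*where $\Sigma_\alpha$ is positive stable with $Ee^{-\theta\Sigma_\alpha}=\exp\{-\Gamma(1-\alpha)\theta^\alpha\}$. If moreover $w_n\to\infty$, then $J_n(p)/I_n(p)\to\infty$ in probability.*

*Proof.* By (3), (4), (6) and Lemma 6,

$$(nh)^{p/2}I_n(p)=m(p)+o_P(1+S_n),\qquad (nh)^{p/2}J_n(p)=m(p)+|k_0|^pS_n+o_P(1+S_n).$$

So the ratio tends to one if $S_n\to0$, and to infinity if $S_n\to\infty$, in probability. The first assertion of (a) now follows from (2).

Let $\bar S_n$ be defined like $S_n$, with the sum taken over all observations. Then

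$$E(\bar S_n-S_n)=\int_\rho^\infty\delta^p\,dF\le\mu^{p/2}. \tag{10}$$

If $\int x^{-p/2}dF=\infty$, then $n^{-1}\sum_iY_i^{-1-p/2}\to\infty$ almost surely. When $nh\to\infty$ slowly enough, $\bar S_n$ therefore tends to infinity in probability. By (10), so does $S_n$.

In case (b),

$$P(Y_1^{-1-p/2}>z)\sim c'z^{-\alpha},\qquad c'=\frac{c}{\mu(a+2)}.$$

The stable limit theorem (Feller, 1971, Sec. XIII.6) gives $(c'n)^{-1/\alpha}\sum_iY_i^{-1-p/2}\xrightarrow{\mathcal D}\Sigma_\alpha$. The integral in (10) is $O(\rho^{a+1})=o(w_n)$. Since $1/\alpha-1\le(p/2-1)/4$, the condition $nhw_n\to\infty$ forces $nh=o(n^{1/4})$. Hence $r_n\sim\rho=o(w_n)$, and (4) gives the limit law. If $w_n\to\infty$, then $S_n\to\infty$ in probability. □

For example, take $f(x)=4x^3$ on $[0,1]$, $T<1$ and $p=10$. This density meets the smoothness and decay conditions F(1)–F(3) of Fakoor and Zamini (2017). Nevertheless, $J_n(10)/I_n(10)\to\infty$ in probability whenever $k_0\neq0$, $nh\to\infty$ and $nh=o(n^{1/25})$.

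## Appendix

The assumptions of Theorem 1 are in force, and $n$ is large. We fix $L>0$ and consider $|t|\le L$. Positive constants $c$ and $C$ may depend on $L$, but not on $n$, $t$, $x$ or $j$.

Under $P^*$, with expectation $E^*$, the sample is replaced by the points of a Poisson process $\mathcal P$ with intensity $n\,dG$. The formulas for $\tilde F_n$, $\ell_n$, $X$, $U$, $V$, $U_0$, $V_0$ and $S_n$ are unchanged. We use three standard facts.

- *Mecke's formula* (Last and Penrose, 2017, Theorem 4.1). For measurable $\Psi\ge0$,
$$E^*\sum_i\Psi(Y_i,\mathcal P)=n\int E^*\Psi(y,\mathcal P\cup\{y\})\,dG(y).$$
- *The Harris–FKG inequality* (Last and Penrose, 2017, Theorem 20.4). An increasing and a decreasing square integrable function of $\mathcal P$ have nonpositive covariance.
- *The central limit theorem for finitely dependent arrays* (Orey, 1958). Suppose that the rows of a centered array are 2-dependent, the row sums of second moments are bounded, and those of fourth moments tend to zero. If the variances of the row totals converge, the totals converge to the centered normal law with the limiting variance.

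The extension of $f$ by zero has a Lipschitz derivative on $(-\infty,T']$. Hence

$$\sup_{0<x\le T}|b_t(x)|+\sup_{2h\le x\le T}h|b_t'(x)|\le C\{(nh^5)^{1/2}+h^{1/2}\}. \tag{A.1}$$

The first lemma is a form of the de-Poissonization principle of Beirlant and Mason (1995). Write $\chi=1_{(0,T']}$.

**Lemma 1.** *(a) For events determined by the points in $(0,T']$, we have $P\le CP^*$.*

*(b) Let $\mathbf W_n$ be random vectors determined by these points, and let $\psi\in L^2(G)$. Suppose that under $P^*$ the triple $(\mathbf W_n,\ell_n(\psi\chi),\ell_n(\chi))$ converges in law, and that the limit $\mathbf W$ of $\mathbf W_n$ is independent of the remaining pair. Then under $P$, $(\mathbf W_n,\ell_n(\psi))$ converges in law to $(\mathbf W,\ell)$, where $\ell\sim N(0,\operatorname{Var}\psi(Y_1))$ is independent of $\mathbf W$.*

*Proof.* Put $\pi=G(T')\in(0,1)$. Given that $k$ points fall in $(0,T']$, their law is the same under $P$ and $P^*$. The likelihood ratio of the restricted configurations is therefore

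$$\frac{\Pr\{\operatorname{Poisson}(n(1-\pi))=n-k\}}{\Pr\{\operatorname{Poisson}(n)=n\}}=\frac1{\sqrt{1-\pi}}\exp\Big\{-\frac{(k-n\pi)^2}{2n(1-\pi)}\Big\}+o(1),$$

uniformly in $k$, by the local limit theorem. This proves (a).

Up to $o(1)$, the ratio is a bounded continuous function of $\ell_n(\chi)$. So the triple also converges under $P$, and $\mathbf W$ keeps both its law and its independence of the pair.

Let $\bar\psi=E\{\psi(Y_1)\mid Y_1>T'\}$. Under $P$,

$$\ell_n(\psi)=\ell_n(\psi\chi)-\bar\psi\,\ell_n(\chi)+n^{-1/2}\sum_{Y_i>T'}\{\psi(Y_i)-\bar\psi\}.$$

Given the points in $(0,T']$, the last sum has $n(1-\pi)+o_P(n)$ independent, identically distributed, centered terms. Its conditional law therefore converges to a fixed normal law. This gives the asymptotic independence, and the ordinary central limit theorem identifies the law of $\ell$. □

Next we need an Edgeworth expansion of absolute moments. The method is classical (Bhattacharya and Ranga Rao, 1976). We include a proof to obtain the required uniformity.

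**Lemma 2.** *Let $0<\lambda\le1$, and let $\Upsilon$ have characteristic function*

$$\varphi(\theta)=\exp\int(e^{i\theta y}-1-i\theta y)\,\Pi(dy),$$

*where $\Pi$ is a finite measure on $[-C\lambda,C\lambda]$. Put $\gamma_k=\int y^k\Pi(dy)$. Suppose that $\gamma_2=1$ and that $|\varphi(\theta)|\le\exp\{-c\min(\theta^2,\lambda^{-2})\}$ for real $\theta$. With $H(z)=E|N+z|^p$ and*

$$\mathcal E=H+\frac{\gamma_3}6H^{(3)}+\frac{\gamma_4}{24}H^{(4)}+\frac{\gamma_3^2}{72}H^{(6)},$$

*we have $E|\Upsilon+z|^p=\mathcal E(z)+O(\lambda^3)$ for $z$ in any bounded set. The implied constant depends only on that set, $p$, $c$ and $C$.*

*Proof.* Since $|\gamma_k|\le(C\lambda)^{k-2}$ for $k\ge2$, each moment of $\Upsilon$ is uniformly bounded. Adding an independent variable $\lambda^3N$ thus changes $E|\Upsilon+z|^p$ by $O(\lambda^3)$. The new characteristic function is $\varphi_1(\theta)=\varphi(\theta)e^{-\lambda^6\theta^2/2}$. We compare it with

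$$\varphi_0(\theta)=e^{-\theta^2/2}\Big\{1+\frac{\gamma_3(i\theta)^3}6+\frac{\gamma_4(i\theta)^4}{24}+\frac{\gamma_3^2(i\theta)^6}{72}\Big\}.$$

Both functions are entire. For complex $|\theta|\le\lambda^{-1/3}+1$, Taylor's formula gives

$$|\varphi_1(\theta)-\varphi_0(\theta)|\le C\lambda^3(1+|\theta|)^9|e^{-\theta^2/2}|.$$

By Cauchy's estimates, for each fixed $k\ge0$ the integral of $|\varphi_1^{(k)}-\varphi_0^{(k)}|$ over real $|\theta|\le\lambda^{-1/3}$ is $O(\lambda^3)$.

On the real line, the exponent of $\varphi_1$ has first derivative at most $2|\theta|$ in modulus, and bounded higher derivatives. Hence, for $|\theta|>\lambda^{-1/3}$,

$$|\varphi_1^{(k)}(\theta)|\le C(1+|\theta|)^k\exp(-c\lambda^{-2/3}-\lambda^6\theta^2/2).$$

The integral of this bound is $O(\lambda^3)$, and so is the corresponding tail integral for $\varphi_0$.

The inverse Fourier transforms of $\varphi_1$ and $\varphi_0$ therefore differ at $y$ by at most $C\lambda^3(1+|y|)^{-k}$. Take $k>p+1$ and integrate against $|y+z|^p$. □

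**Lemma 3.** *Uniformly in $|t|\le L$,*

$$E^*D(t)=A\rho+Bh^2-\frac{pk_0m(p)}{R_2}\,tn^{-1/2}+o(r_n),$$

$$E^*U(t)=m(p)+\Lambda q(0)\rho+\Theta nh^5+o(r_n').$$

*Proof.* For $a_n<x\le T$, abbreviate $f=f(x)$, $\delta=\delta(x)$ and $b=b_t(x)$, and put $\Phi_x(z)=E^*|X(x)+z|^p$. Adding a point at $x$ changes $X(x)$ by $k_0\delta$. By Mecke's formula,

$$E^*U(t)=\int_{a_n}^Tf\,\Phi_x(b)\,dx,\qquad E^*D(t)=\int_{a_n}^Tf\{\Phi_x(b+k_0\delta)-\Phi_x(b)\}dx. \tag{A.2}$$

The variable $X(x)$ is centered compound Poisson. A point at $y=x-hu$ contributes $\delta K_x(u)$, where $K_x(u)=K(u)x/y$. The intensity of points in the variable $u$ is $\delta^{-2}(y/x)f(y)$. For $k\ge2$, the $k$th cumulant is therefore

$$\delta^{k-2}\int K^k(u)(x/y)^{k-1}f(y)du=\delta^{k-2}\{R_kf+O(h)\}. \tag{A.3}$$

Put $e=\delta+(nh^5)^{1/2}+h^{1/2}$. Then $e\le C$, and $|b|\le Ce$ by (A.1). Since $f^{1/2}\le Cx$,

$$f^{1/2}\delta e\le Cr_n,\qquad f^{1/2}e^2\le Cr_n'. \tag{A.4}$$

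Fix a large constant $C_0$, and distinguish two cases.

*Case 1: $f\ge C_0e^2$.* Here $f(y)\ge f/2$ for $|y-x|\le h$, and $h/x\le Ch^{1/2}$. By K(2), there is an interval on which $K'$ has one sign and is bounded away from zero. On that interval $K_x$ is monotone, with $c\le|K_x'|\le C$ almost everywhere. A change of variables gives

$$\int_{-1}^1\{1-\cos(\theta K_x(u))\}du\ge c\min(\theta^2,1).$$

Hence $|E^*\exp\{i\theta X(x)\}|\le\exp\{-cf\min(\theta^2,\delta^{-2})\}$. So Lemma 2 applies to $X(x)/\sigma_x$, where $\sigma_x^2=R_2f+O(h)$ is the variance of $X(x)$, with $\lambda=\delta f^{-1/2}$.

Put $\tau=ef^{-1/2}$, so that $\lambda\le\tau\le1$. The function $H$ is smooth and even, and the heat equation gives

$$H^{(2k)}(0)=p(p-2)\cdots(p-2k+2)E|N|^p.$$

For $|z|\le C\tau$ we thus have

$$\mathcal E(z)=H(0)+\frac{z^2}2H''(0)+\Big(\frac{\gamma_3z}6+\frac{\gamma_4}{24}\Big)H^{(4)}(0)+\frac{\gamma_3^2}{72}H^{(6)}(0)+O(\tau^3),$$

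$$\mathcal E'(z)=zH''(0)+\frac{\gamma_3}6H^{(4)}(0)+O(\tau^2).$$

Evaluate the first formula at $b/\sigma_x$, and integrate the second from $b/\sigma_x$ to $(b+k_0\delta)/\sigma_x$. With (A.3), this gives

$$f\,\Phi_x(b)=\nu_pf^{1+p/2}+p\nu_pf^{p/2}\{\delta^2q(b/\delta)+O(e^2\tau+h)\}, \tag{A.5}$$

$$f\{\Phi_x(b+k_0\delta)-\Phi_x(b)\}=p\nu_pf^{p/2}\Big[\{q(k_0)-q(0)\}\delta^2+\frac{k_0b\delta}{R_2}+O(\delta e\tau)\Big]. \tag{A.6}$$

In particular,

$$|f\,\Phi_x(b)-\nu_pf^{1+p/2}|\le Cf^{1/2}e^2,\qquad f|\Phi_x(b+k_0\delta)-\Phi_x(b)|\le Cf^{1/2}\delta e. \tag{A.7}$$

*Case 2: $f<C_0e^2$.* By (A.3), $E^*|X(x)|^r\le Ce^r$ for each fixed $r>0$. Therefore

$$\Phi_x(b)+f^{p/2}\le Ce^p\le Ce,\qquad |\Phi_x(b+k_0\delta)-\Phi_x(b)|\le C\delta.$$

As $f\le Cf^{1/2}e$, the bounds (A.7) hold in this case too.

Now fix $x\in(0,T]$. If $f(x)=0$, both integrands in (A.2) vanish. If $f(x)>0$, then Case 1 applies eventually and $\tau\to0$. Moreover, uniformly in $t$,

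$$\delta^2=\frac{\mu\rho}x,\qquad b\delta=\tfrac12\kappa h^2f''(x)-tn^{-1/2}f(x)+o(h^2),\qquad b^2=\frac{x\kappa^2f''(x)^2}{4\mu}nh^5+o(r_n').$$

In particular $b\delta=o(r_n')$. Substitute these expressions into (A.5) and (A.6). By (A.4) and (A.7), bounded convergence allows us to integrate the resulting expansions, with the supremum over $t$ taken inside the integral. Finally, $\int_0^{a_n}f^{1+p/2}dx=O(a_n^{p+3})=o(r_n')$. □

For the fluctuations, we divide $(a_n,T]$ into the blocks $(x_j,x_j+h]$, $1\le j\le j_n$. Define

$$M_j(u)=\frac{(\tilde F_n-F)(x_j+uh)-(\tilde F_n-F)(x_j)}{h\delta(x_j)},\qquad \|M_j\|=\sup_{-1\le u\le2}|M_j(u)|.$$

Under $P^*$, this process has independent centered increments. On $[-1,2]$ its jumps are at most $2\delta(x_j)\le C$. Its variance per unit time is $(x_j/y)f(y)\le Cx_j^2$, where $y=x_j+uh$. Each cumulant of $M_j(2)-M_j(-1)$ is therefore $O(x_j^2)$. Doob's inequality gives

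$$E^*\|M_j\|^r\le C_rx_j^2,\qquad r\ge2, \tag{A.8}$$

first for even integers $r$, and then for all $r\geq 2$.

If $x_j\to x\in(0,T)$, the jumps tend uniformly to zero and the variances converge. By the functional central limit theorem,

$$M_j\xrightarrow{\mathcal D}f(x)^{1/2}W\qquad\text{on compact intervals}. \tag{A.9}$$

The limit is continuous, so in a Skorokhod representation this convergence is locally uniform.

For $0\le u\le1$, put

$$Z_{j,t}(u)=(X+b_t)(x_j+uh)=\Big(1+\frac{uh}{x_j}\Big)^{1/2}\int_{-1}^2M_j(w)K'(u-w)dw+b_t(x_j+uh).$$

Since $K'$ has bounded variation, $\int|K'(u-w)-K'(u'-w)|dw\le C|u-u'|$. So the integral above is a bounded linear map of $M_j$ into the Lipschitz functions on $[0,1]$, normed by the supremum plus the Lipschitz constant. By (A.1), the last term tends to zero in that norm, uniformly in $j$ and $t$.

Let $\phi(z)=|z|^p$, with the convention $\phi'(0)=0$. Then

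$$\sqrt n\,D(t)=\sum_j\Big(\frac{\mu h}{x_j}\Big)^{1/2}\xi_j(t),\qquad U(t)=h\sum_j\eta_j(t),$$

where $\eta_j(t)=\int_0^1\phi(Z_{j,t}(u))f(x_j+uh)du$ and

$$\xi_j(t)=\int_{(0,1]}\phi(Z_{j,t})dM_j=\phi(Z_{j,t}(1))M_j(1)-\int_0^1M_j\,\phi'(Z_{j,t})Z_{j,t}'\,du. \tag{A.10}$$

Under $P^*$ these variables are 2-dependent in $j$, and

$$|\xi_j(t)|\le C\|M_j\|(1+\|M_j\|)^p,\qquad \eta_j(t)\le C(1+\|M_j\|)^p. \tag{A.11}$$

The right side of (A.10) is continuous under uniform convergence of $M_j$ together with convergence of $Z_{j,t}$ in Lipschitz norm. This includes $p=1$, because the derivative of a Lipschitz function vanishes almost everywhere on its zero set.

**Lemma 4.** *Put*

$$\Omega_n=\sqrt n\{D(0)-E^*D(0)\}-\beta_1\ell_n(\psi_1),\qquad \Omega_n'=h^{-1/2}\{U(0)-E^*U(0)\}.$$

*For every $\psi\in L^2(G)$, under $P$ the vector $(\Omega_n,\Omega_n',\ell_n(\psi))$ converges in law to three independent centered normal variables. Their variances are $v^2\mu\int_0^Tx^{-1}f^{p+1}dx$, $\sigma^2(p)$ and $\operatorname{Var}\psi(Y_1)$.*

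*Proof.* We begin with the limiting process. Let $\Delta_k=W(k+1)-W(k)$ and $\eta_k^\circ=\int_k^{k+1}|Z|^pdu$. We claim that

$$\sum_k\operatorname{Cov}(\xi_0^\circ,\Delta_k)=E[\xi_0^\circ\{W(2)-W(-1)\}]=\beta_1. \tag{A.12}$$

Let $H_0(\theta)=E|Z(0)+\theta|^p$. Gaussian integration by parts in the Riemann sums gives

$$E\int_0^1|Z+\theta|^pdW=k_0H_0'(\theta).$$

Passage to the limit is justified because, after summation by parts, the sums are bounded by a polynomial in $\sup_{[-1,2]}|W|$.

Replacing $W(u)$ by $W(u)+\theta u$ replaces $Z$ by $Z+\theta$. It thus changes the mean of $\xi_0^\circ$ to $k_0H_0'(\theta)+\theta H_0(\theta)$. By the Cameron–Martin formula, the expectation in (A.12) is the derivative of this expression at zero. That derivative is $k_0p\nu_p/R_2+\nu_p=\beta_1$, which proves the claim.

By (A.12), the covariances of the sequence $\xi_k^\circ-\beta_1\Delta_k$, summed over all lags, equal $v^2$. In particular $v^2\ge0$. Its covariances with the sequence $\Delta_k$ sum to zero. Both sequences are odd under $W\mapsto-W$, while $\eta_k^\circ$ is even, so both are uncorrelated with the $\eta_k^\circ$.

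By Lemma 1 and the Cramér–Wold device, it suffices to prove the assertion under $P^*$ for $\psi$ supported in $(0,T']$, with third variance $\int\psi^2dG$. Since $E^*\ell_n(\psi)^2=\int\psi^2dG$, approximation allows us to take $\psi$ continuous with compact support in $(0,T)\cup(T,T')$. The part on $(T,T')$ is eventually independent of all the blocks. So we may assume that the support lies in $(0,T)$.

Approximate $y\psi(y)$ and $y\psi_1(y)$ by constants on each block. Up to an error tending to zero in $L^2(P^*)$, our vector is the centered sum of

$$h^{1/2}\Big((\mu/x_j)^{1/2}\{\xi_j(0)-\beta_1f^{p/2}(x_j)M_j(1)\},\ \ \eta_j(0),\ \ (x_j/\mu)^{1/2}\psi(x_j)M_j(1)\Big).$$

By (A.8) and (A.11), these summands have second moments $O(h)$ and fourth moments $O(h^2)$, uniformly in $j$.

Let $x_j\to x\in(0,T)$. By (A.9) and the continuity noted above, the vector in parentheses converges in law to

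$$\Big((\mu/x)^{1/2}f(x)^{(p+1)/2}(\xi_0^\circ-\beta_1\Delta_0),\ \ f(x)^{1+p/2}\eta_0^\circ,\ \ g(x)^{1/2}\psi(x)\Delta_0\Big).$$

The convergence holds jointly with that of the neighbouring blocks. The fourth-moment bound gives convergence of the covariances. Summing over $j$ and using bounded convergence in $x$, we obtain the required diagonal covariance matrix. The central limit theorem for 2-dependent arrays completes the proof. □

**Lemma 5.** *Under $P^*$, and hence under $P$,*

$$\sup_{|t|\le L}\big|D(t)-D(0)-E^*\{D(t)-D(0)\}\big|=o_P(n^{-1/2}),$$

$$\sup_{|t|\le L}\big|U(t)-U(0)-E^*\{U(t)-U(0)\}\big|=o_P(h^{1/2}).$$

*Proof.* Let $Q_j$ be independent continuous processes on $[-L,L]$ with $Q_j(0)=0$ and total variations $\operatorname{TV}(Q_j)$. We first show that

$$E\sup_t\Big|\sum_j\{Q_j(t)-EQ_j(t)\}\Big|\le C\Big\{\sum_jE\operatorname{TV}(Q_j)^2\Big\}^{1/2}. \tag{A.13}$$

Suppose that $k$ points of the curve $t\mapsto(Q_j(t))_j$ are $\varepsilon$-separated in Euclidean distance. Order them by $t$ and add the squared distances between consecutive points. This gives

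$$(k-1)\varepsilon^2\le\sum_j\operatorname{TV}(Q_j)^2=:\mathcal R^2.$$

By symmetrization and the entropy bound for Rademacher sums (Pollard, 1990, Secs. 2–3), the left side of (A.13) is at most

$$CE\int_0^{\mathcal R}\{\log(1+\mathcal R^2/\varepsilon^2)\}^{1/2}d\varepsilon\le CE\mathcal R.$$

This proves (A.13).

The difference $Z_{j,0}-Z_{j,t}$ equals $t$ times a nonnegative function of Lipschitz norm $O(h^{1/2})$. So $\phi'(Z_{j,t}(u))$ is nonincreasing in $t$, and (A.10) gives

$$\operatorname{TV}(\xi_j)\le C\|M_j\|(1+\|M_j\|)^p\Big[h^{1/2}+\int_0^1\{\phi'(Z_{j,-L})-\phi'(Z_{j,L})\}du\Big].$$

By (A.8), the second and fourth moments of this bound are $O(x_j^2)$.

Let $x_j\to x\in(0,T)$. If $f(x)=0$, then $\|M_j\|\to0$ in probability. If $f(x)>0$, the integral tends to zero in probability by (A.9), because almost surely $Z(u)\ne0$ for almost every $u$. In both cases $E^*\operatorname{TV}(\xi_j)^2\to0$. Bounded convergence now gives

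$$\sum_j\frac{\mu h}{x_j}E^*\operatorname{TV}(\xi_j)^2\to0.$$

Also $\operatorname{TV}(\eta_j)\le Ch^{1/2}(1+\|M_j\|)^{p-1}$, so $h\sum_jE^*\operatorname{TV}(\eta_j)^2\to0$. Both assertions follow by applying (A.13) to each residue class of $j$ modulo 3. □

It remains to treat the interval next to the origin.

**Lemma 6.** *Under $P^*$, and hence under $P$,*

$$\sup_{|t|\le L}\Big\{U_0(t)+\big|V_0(t)-|k_0|^pS_n\big|\Big\}=o_P(r_n+S_n).$$

*Proof.* By passing to subsequences, it suffices to treat two cases.

*Case 1: $\rho\le h$.* Here $a_n\le3h$. Also $\rho^2\le1/n$, so $P^*(S_n>0)\le Cn\rho^4\to0$. Integration by parts and Doob's inequality give

$$\sup_{x\le3h}|X(x)|\le Cn^{1/2}\sup_{y\le4h}|\tilde F_n(y)-F(y)|=O_P(1).$$

Together with (A.1), this shows that $U_0(t)$ and $V_0(t)$ are uniformly at most

$$O_P(1)\{F(3h)+\tilde F_n(3h)\}=O_P(h^3)=o_P(r_n).$$

*Case 2: $\rho>h$.* Here $\rho\le a_n\le3\rho$. Since $nG(2h)\le Cnh^4\to0$, we may work on the event that no point lies in $(0,2h]$. For $x\le a_n$,

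$$X(x)+b_t(x)=\Xi(x)+O(\rho^2),\qquad \Xi(x)=\delta(x)\sum_i\frac x{Y_i}K\Big(\frac{x-Y_i}h\Big). \tag{A.14}$$

Indeed, the difference is $-(1+tn^{-1/2})f(x)/\delta(x)$.

Let $\omega(y)=\mu\delta(y)^p/(ny)$, and let $n_i$ be the number of other points within distance $2h$ of $Y_i$. Put

$$S_n'=\sum_{Y_i\le4\rho}\omega(Y_i),\qquad S_n''=\sum_{Y_i\le4\rho}\omega(Y_i)n_i^p.$$

Then $S_n'\ge S_n$ and $E^*(S_n'-S_n)=\int_\rho^{4\rho}\delta^pdF\le C\rho^3$.

If $n_i=0$, then $\Xi(Y_i)=k_0\delta(Y_i)$. In general, $|\Xi(x)|\le C\delta(Y_i)(1+n_i)$ for $|x-Y_i|\le h$. For $Y_i\le4\rho$, that interval has $F$-measure at most $Ch\rho^2\le C\rho^2/(nY_i)$. Therefore

$$\begin{aligned}\Big|\int_{(0,a_n]}|\Xi|^pd\tilde F_n-|k_0|^pS_n\Big|&\le C(S_n'-S_n+S_n''),\\ \int_{(0,a_n]}|\Xi|^pdF&\le C\rho^2(S_n'+S_n'').\end{aligned} \tag{A.15}$$

The mean of $S_n'$ may be infinite, so we compare $S_n''$ with $S_n'$ through their ratio, with $0/0=0$. For $y\le4\rho$, let $n(y)$ count the points within distance $2h$ of $y$. This variable is Poisson with mean at most $Cnh\rho^3=C\rho^2$, so $E^*n(y)^p\le C\rho^2$. It is an increasing function of $\mathcal P$, whereas $\omega(y)/\{\omega(y)+S_n'\}$ is decreasing.

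Applying Mecke's formula, the Harris–FKG inequality and Mecke's formula again, we obtain

$$\begin{aligned}E^*\frac{S_n''}{S_n'}&=n\int_0^{4\rho}E^*\frac{\omega(y)n(y)^p}{\omega(y)+S_n'}\,dG(y)\\&\le C\rho^2\,n\int_0^{4\rho}E^*\frac{\omega(y)}{\omega(y)+S_n'}\,dG(y)=C\rho^2P^*(S_n'>0).\end{aligned}$$

Thus $S_n''=o_P(\rho+S_n)$, and both bounds in (A.15) are $o_P(\rho+S_n)$.

Finally, $\big||z+w|^p-|z|^p\big|\le C|w|(1+|z|^p)$ for $|w|\le1$. So the remainder in (A.14) changes each integral by $O_P\{\rho^2(1+S_n)\}=o_P(\rho+S_n)$, uniformly in $t$. □
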